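# Similarity of Information and the Spread of Run Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does homogenized information cause runs? I study symmetric binary-action coordination games with exchangeable signals, bounded payoffs and additively separable private values, under global-game selection. Each signal has a critical cost below which its holder runs. With marginals fixed, dependence among signals never changes the mean critical cost. A change in dependence spreads critical costs in every such game if and only if it spreads, state by state, the number of players whose signal lies in each set. Similarity in this sense weakly raises expected withdrawals when the density of the cost is increasing over the relevant range, and weakly lowers them when it is decreasing. The same order characterizes when a bank's liquidity need becomes riskier. In monotone common-value settings, the classical supermodular order is enough to spread critical costs.

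## 1. Introduction

Depositors increasingly get their news from the same few feeds, and the 2023 run on Silicon Valley Bank is often blamed on this. Basak, Deb and Kuvalekar (2026), henceforth BDK, formalize the idea. Their Concentration Along the Diagonal (CAD) orders characterize the changes in information that enlarge the set of symmetric equilibria in coordination games.

This leaves open whether runs become more likely. A larger equilibrium set can contain both larger and smaller runs. And if the more similar information structure has a unique equilibrium, set inclusion means that strategies did not change at all. This paper asks how similarity moves behavior when behavior is uniquely determined.

#### Similarity and Runs: An example

Two depositors each receive good or bad news with equal probability, and their news agrees with probability $q$. Withdrawing costs $c$. It gains 1 if one's own news is bad, and a further 1 if the other depositor withdraws. As in a global game, each depositor observes $c$ with vanishing private noise.

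A depositor at her own threshold thinks that someone with the same news withdraws with probability $1/2$. If her news is bad, she expects someone with good news to stay. If it is good, she expects someone with bad news to withdraw. The critical costs are therefore
$$u(\text{bad})=1+\frac q2,\qquad u(\text{good})=(1-q)+\frac q2=1-\frac q2 .$$
Raising $q$ creates withdrawals at strong banks ($c>1$) and removes them at weak banks ($c<1$). The average critical cost stays at 1.

The example suggests a property that an increase in similarity should have:

> *At every cost, those who were willing to run become on average more willing, and those who were not become on average less willing.*

I call this *polarization*, and characterize it for any finite number of players and general state and signal spaces. The games have binary actions, symmetric bounded payoffs and strategic complementarities. A player's own signal enters her payoff additively.

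Say that information becomes more *convex-similar* if marginals are unchanged and, in each state, the number of players with a signal in any given set undergoes a mean-preserving spread. Examples include raising the correlation of Gaussian errors, making a conditionally independent signal public, and concentrating the audience on fewer outlets.

Theorem 1 shows that convex similarity is equivalent to polarization in all these games. It is also equivalent to a mean-preserving spread of critical costs, and to higher expected withdrawals whenever the density of $c$ is increasing over the relevant range. In this model, then, the popular narrative is right when runs belong to the left tail of the distribution of bank strength. It is reversed when they belong to the right tail. If players have idiosyncratic shocks, the same order emerges from games with a unique equilibrium, where no selection is needed.

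Theorem 2 treats common values with monotone payoffs and a monotone initial information structure. Only sets of high signals matter there, so the supermodular order suffices for polarization. Theorem 3 shows that convex similarity makes a bank's liquidity need riskier without changing its mean. Theorem 4 treats potential-maximizing runs on several banks, with finitely many states and signals. With two players, the order it identifies is exactly CAD.

### 1.1 Related Literature

BDK is the closest paper. Their characterizations concern equilibrium sets and finitely many signals, and their common-value converse requires affine payoffs and affinely independent posteriors. Theorems 1 and 2 concern a single equilibrium and need none of these restrictions. They say nothing about the largest equilibrium when there are several. Convex functions of counts are familiar tests of interdependence; see Meyer and Strulovici (2012, 2015).

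The selection is that of Carlsson and van Damme (1993). Its link to potential maximization (Monderer and Shapley, 1996) is due to Frankel, Morris and Pauzner (2003). My rank argument builds on Laplacian beliefs (Morris and Shin, 2003) and the belief constraint of Sákovics and Steiner (2012); see also Morris, Oyama and Takahashi (2023). Leister, Zenou and Zhou (2022) compute limit thresholds on networks, and Dai, Luo and Yang (2024) show that disclosure reallocates run risk across banks. With finitely many signals, my critical costs form the weighted egalitarian point of a core, whose extremal properties are due to Fujishige (1980) and Dutta and Ray (1989). Proposition 2 combines these ideas on general signal spaces. The main contribution is the resulting comparison of information structures.

Sverchkov and Wang (2025) find that clustering depositors' information fuels runs in a particular global game. In the class studied here, with marginals fixed, no such effect can have the same sign at every cost. Metz (2002) and Iachan and Nenov (2015) study how the *precision* of information affects crises. Johnson and Myatt (2006) and Mekonnen and Leal Vizcaíno (2022) show how precision disperses valuations and actions.

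## 2. Notions of Convex Similarity

There are $N\ge2$ players. The state $\theta\in\Theta$ and the signals $s_i\in S$ lie in standard Borel spaces, and all sets and functions are Borel. An *information structure* $F$ is a law of $(\theta,s_1,\dots,s_N)$ that is invariant under permutations of the signals. Two structures have the *same marginals* if they give $(\theta,s_1)$ the same law. Write $\pi$ for the law of $s_1$, and for $K\subseteq S$ let
$$n_K=\#\{i:s_i\in K\}.$$

A bounded random variable $Y$ is a *mean-preserving spread* of $X$ if $\mathbb E\varphi(Y)\ge \mathbb E\varphi(X)$ for all convex $\varphi$. For real variables, this means that $\mathbb EY=\mathbb EX$ and $\mathbb E(Y-c)^+\ge\mathbb E(X-c)^+$ for all $c$.

### 2.1 Convex Similarity

**Definition 1.** $F$ is *more convex-similar* than $G$, written $F\succeq G$, if they have the same marginals and
$$\mathbb E_F H(n_K,\theta)\ \ge\ \mathbb E_G H(n_K,\theta)\tag{1}$$
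for every $K\subseteq S$ and every bounded $H$ that is convex in $n\in\{0,\dots,N\}$.

Subtracting $H(0,\theta)$, we can always write
$$H(n,\theta)=\sum_{k=0}^{n-1}h(k,\theta),\qquad h\text{ nondecreasing in }k.$$

The order can also be stated in terms of conditional beliefs. Put the players in an independent, uniformly random queue. Let $J_K$ count those ahead of player 1 whose signal is in $K$.

**Lemma 1.** *Let $F$ and $G$ have the same marginals. Then $F\succeq G$ if and only if, for every $K$, the law of $J_K$ given $\theta$ and $s_1\in K$ is almost surely higher under $F$ in first-order stochastic dominance.*

*Proof.* The players with signals in $K$ occupy positions $0,\dots,n_K-1$ among themselves. By exchangeability,
$$\mathbb E H(n_K,\theta)=N\,\mathbb E[\mathbf 1_K(s_1)\,h(J_K,\theta)].$$
This gives sufficiency. For necessity take $h(k,\theta)=\mathbf 1\{k\ge j,\ \theta\in T\}$ with $T\subseteq\Theta$. ∎

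### 2.2 Convex Similarity: Cutoffs

**Definition 2.** Let $S\subseteq\mathbb R$. Write $F\succeq_c G$ if $F$ and $G$ have the same marginals and (1) holds whenever $K$ is an upper set.

For an upper set $K$, the function $H(\sum_i\mathbf 1_K(s_i),\theta)$ is supermodular in the signals. So $F\succeq_cG$ whenever the priors agree and $F$ dominates $G$ in the supermodular order in each state.

### 2.3 Comparing the notions

BDK's *strong CAD* requires the same marginals and that, given $s_1=s\in K$, the count $n_K$ rise in first-order stochastic dominance. Their *CAD* requires only that its conditional mean rise. Equivalently, each pair of distinct signals $(s_1,s_2)$ becomes weakly less likely.

**Proposition 1.** *Each of the following implies $F\succeq G$.*

1. *(Strong CAD.) $\Theta$ and $S$ are finite, the priors agree, and $F$ is higher than $G$ in strong CAD in each state.*
2. *(Common shocks.) Under $F$, signals are i.i.d. with a random law $\nu_F$, given $(\theta,\nu_F)$. The same holds under $G$ with $\nu_G$. There is a coupling with a common $\theta$ in which $\nu_G=\mathbb E[\nu_F\mid\theta,\nu_G]$.*
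3. *(Concentrated audiences.) Outlets have random signal laws $\nu_1,\nu_2,\dots$, exchangeable given $\theta$. Players are divided uniformly at random into audiences of fixed sizes, and draw independently from their outlet's law. $F$ arises from $G$ by moving one player to an audience at least as large as her own.*

*Proof.* (1) Given the state and the signals, with $s_1\in K$, the variable $J_K$ is uniform on $\{0,\dots,n_K-1\}$. It is thus stochastically increasing in $n_K$, and Lemma 1 applies.

(2) The map $p\mapsto\mathbb E H(\mathrm{Bin}(N,p),\theta)$ is convex. Apply Jensen's inequality to $\nu_F(K)$.

(3) The argument follows Marshall and Proschan (1965). Let the two audiences have total size $m$, and let $p,q$ be the probabilities that their outlets give to $K$. Let $g(j)$ be $\mathbb EH(n_K,\theta)$ when the sizes are $j$ and $m-j$. If $Y$ counts the signals in $K$ in the other audiences, generating functions give
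$$g(j+1)-2g(j)+g(j-1)=\mathbb E\big[(p-q)^2\,\Delta^2H\big(Y+\mathrm{Bin}(j-1,p)+\mathrm{Bin}(m-j-1,q),\theta\big)\big]\ge0,$$
where $\Delta^2$ is the second forward difference. Also $g(j)=g(m-j)$. So $g$ is nondecreasing for $j\ge m/2$. ∎

By the identity in the proof of Lemma 1, ordinary CAD in each state gives (1) whenever $h$ is affine in $k$.

Part 2 covers making a conditionally i.i.d. signal public. It also covers raising $\rho$ in the Gaussian model $s_i=\theta+\sqrt\rho\,Z+\sqrt{1-\rho}\,e_i$, since this moves part of each private error into the common one. Its hypothesis is preserved under products of laws that are independent given $\theta$. Such increases in similarity therefore carry over from single periods to whole histories. BDK note that this fails for CAD, in discussing Awaya and Krishna (2025).

## 3. Convex Similarity and Polarization Equivalence

### 3.1 Binary-action coordination games

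Each player chooses whether to act ($a_i=1$), for instance by withdrawing. Let $A_{-i}=\sum_{j\ne i}a_j$.

**Definition 3.** In a *coordination game* $(v,h)$, the gain from acting at cost $c$ is
$$v(s_i,\theta)+h(A_{-i},\theta)-c,\tag{2}$$
where $v$ and $h$ are bounded and $h$ is nondecreasing in $A_{-i}$.

This class contains BDK's common-value games. It contains their private-value games $\alpha(s_i)+\beta(s_i)h(A_{-i})$ with $\beta>0$ after division by $\beta(s_i)$, so that cost is measured in units of $\beta$.

Let $\|h\|=\sup|h|$, $M=\sup|v|+\|h\|$ and $\bar v(s)=\mathbb E[v(s_1,\theta)\mid s_1=s]$. For $c$ outside $[-M,M]$, one action is dominant.

The *potential* of a strategy profile is $\mathbb E\big[H(\sum_ia_i,\theta)+\sum_ia_i(v(s_i,\theta)-c)\big]$. A unilateral deviation changes it by the deviator's expected gain. If everyone acts on $K$, it equals $N(\Phi_F(K)-c\,\pi(K))$, where
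$$\Phi_F(K)=\mathbb E[\bar v\,\mathbf 1_K]+\frac1N\,\mathbb E_FH(n_K,\theta).\tag{3}$$
Here and below, functions on $S$ are evaluated at $s_1$ inside expectations.

#### Equilibrium

In the *global game*, $c$ is independent of $(\theta,s_1,\dots,s_N)$ and has a continuous positive density on $\mathbb R$. Player $i$ observes $s_i$ and $x_i=c+\varepsilon\eta_i$, where $0<\varepsilon\le1$. The $\eta_i$ are i.i.d., independent of everything else, and have a density on $[-1,1]$. Only the noise about $c$ will vanish. Uncertainty about $\theta$ and about others' signals remains.

**Proposition 2.** *For every coordination game and every $F$, there is a bounded function $u_F$, unique up to $\pi$-null sets, such that*
$$\mathbb E[u_F\mathbf 1_K]\ge\Phi_F(K)\ \text{ for all }K,\quad\text{with equality for }K=\{u_F>c\},\ c\in\mathbb R.\tag{4}$$
*It satisfies $|u_F|\le M$ and $|u_F-\bar v|\le\|h\|$. Moreover:*

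*(a) There are functions $t^\varepsilon_-,t^\varepsilon_+$ converging to $u_F$ in $L^2(\pi)$ as $\varepsilon\to0$, with the following property. Every strategy surviving iterated interim strict dominance in the global game acts if $x_i<t_-^\varepsilon(s_i)$, and does not act if $x_i>t_+^\varepsilon(s_i)$.*

*(b) If $c$ is commonly known, acting exactly on $\{u_F>c\}$ maximizes the potential over all profiles, and so is a Bayes-Nash equilibrium.*

Call $u_F(s)$ the *critical cost* of signal $s$, and call the equilibrium in (b) *selected*. By (a), the ex-ante probability that a player acts converges to $\Pr(c<u_F(s_1))$.

Two identities follow from (4). Taking $K=S$ gives a conservation law:
$$\mathbb E u_F=\mathbb E\bar v+\frac1N\sum_{k=0}^{N-1}\mathbb E\,h(k,\theta).\tag{5}$$
The right side depends only on the marginals. So a change in dependence that raises participation at some cost must lower it at another.

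Next, $\Phi_F(K)-c\pi(K)\le\mathbb E[(u_F-c)\mathbf 1_K]\le\mathbb E(u_F-c)^+$, with equality at $K=\{u_F>c\}$. Hence
$$\mathbb E(u_F-c)^+=\max_K\ \{\Phi_F(K)-c\,\pi(K)\},\tag{6}$$
and $\{u_F>c\}$ is the smallest maximizer, up to null sets.

### 3.2 The equivalence

Say that signals have a *private component* if $s_i=(y_i,\xi_i)$, where the $\xi_i$ are i.i.d. uniform on $[0,1]$ and independent of $(\theta,y_1,\dots,y_N)$. An idiosyncratic liquidity shock is an example.

**Theorem 1.** *Let $F$ and $G$ have the same marginals. The following are equivalent.*

1. *$F\succeq G$.*
2. *(Polarization.) In every coordination game and at every $c$,*
$$\mathbb E\big[(u_F-u_G)\mathbf 1\{u_G>c\}\big]\ \ge\ 0\ \ge\ \mathbb E\big[(u_F-u_G)\mathbf 1\{u_G\le c\}\big].$$
3. *(Spread.) In every coordination game, $u_F(s_1)$ is a mean-preserving spread of $u_G(s_1)$.*
4. *(Tail runs.) In every coordination game, $\Pr(c<u_F(s_1))\ge\Pr(c<u_G(s_1))$ whenever the density of $c$ is nondecreasing on $[-M,M]$.*

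*If signals have a private component under both structures, these are also equivalent to:*

5. *The spread in 3 holds in every coordination game that has an almost surely unique Bayes-Nash equilibrium at each commonly known $c$, under both $F$ and $G$.*

By statement 3, the inequality in 4 reverses when the density is nonincreasing.

The full proof is in the appendix. To see the idea, lower $c$ gradually and watch the players join the run one at a time. A player's critical cost is her expected gain at the moment she joins, which depends on her place in the queue. Every place is filled exactly once, and this explains (5).

The types in $K=\{u_G>c\}$ join first, so their gains come only from each other. Greater similarity makes them appear together, which raises those gains. If the queue is rearranged under $F$ and other types get ahead of them, their gains rise further. Formally,
$$\mathbb E[u_F\mathbf 1_K]\ \ge\ \Phi_F(K)\ \ge\ \Phi_G(K)\ =\ \mathbb E[u_G\mathbf 1_K].\tag{7}$$
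For the converse, a game with weak complementarities detects any violation of (1) to first order.

Inequality (7) uses (1) only for the $H$ of the game at hand. So under BDK's CAD in each state, the conclusions in 2–4 hold whenever $h$ is affine.

Nothing stronger than a spread can be said about the two distributions, even under CAD.

**Proposition 3.** *Let $X$ and $Y$ have finite support, with $Y$ a mean-preserving spread of $X$. There are a two-player coordination game and structures $F\succeq G$, also ranked by CAD, with $u_F(s_1)\sim Y$ and $u_G(s_1)\sim X$.*

### 3.3 Common values and cutoff equilibria

Let $\Theta,S\subseteq\mathbb R$, with $\Theta$ bounded. A game has *common values* if $v$ does not depend on $s_i$. It is *monotone* if, in addition, $v(\theta)+h(k,\theta)$ is nondecreasing in $\theta$.

Call $G$ *monotone* if the law of $(\theta,s_2,\dots,s_N)$ given $s_1=s$ is stochastically nondecreasing in $s$, and $\mathbb E[\theta\mid s_1=s]$ is strictly increasing. The standard example has conditionally i.i.d. signals with strictly monotone likelihood ratios.

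**Theorem 2.** *Let $F$ and $G$ have the same marginals, and let $G$ be monotone. Then $F\succeq_cG$ is equivalent to each of statements 2, 3 and 4 of Theorem 1, restricted to monotone common-value games. In particular, an increase in the supermodular order in each state implies all three.*

Here $u_G$ is nondecreasing, so (7) is needed only for upper sets. The structure $F$ need not be monotone. The converse allows two states and a continuum of signals, whereas affine independence allows no more signals than states.

**Remark 1.** BDK open with an example in which higher correlation destroys the largest run. The extreme signals there have dominant actions, so only the two nontrivial upper sets can describe symmetric pure equilibria. Their perturbation leaves the law of $(n_K,\theta)$ unchanged for both sets. By (6), it leaves the selected equilibrium unchanged.

## 4. Applications

### 4.1 Does more similar information make banks fail?

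A regulator cares about failure, which depends on how many depositors withdraw together. Let each depositor hold one unit. The bank has cash $\ell(\theta)+r$, where $\ell$ is bounded and $r\in\mathbb R$ is a known buffer. A depositor who waits loses the part of her unit that the remaining cash does not cover. Thus
$$h(k,\theta)=\min\{1,\ (k+1-\ell(\theta)-r)^+\}.$$
The bank fails if withdrawals exceed its cash. Given $(v,\ell,c)$, let $Q_F(r)$ be the probability of failure in the selected equilibrium.

**Theorem 3.** *$Q_F$ is nonincreasing from 1 to 0. Let the liquidity need $L_F$ be a random variable with $\Pr(L_F>r)=Q_F(r)$ for almost all $r$. Then*
$$\mathbb EL_F=N\,\mathbb E\min\{1,(\bar v+1-c)^+\}-\mathbb E\ell(\theta).$$
*If $F$ and $G$ have the same marginals, then $F\succeq G$ if and only if $L_F$ is a mean-preserving spread of $L_G$ for all $(v,\ell,c)$.*

With $v=0$ and $c\in[0,1]$, the expected need is $N(1-c)-\mathbb E\ell(\theta)$ under every information structure. Convex similarity leaves this mean alone, but weakly raises the expected shortfall $\mathbb E(L-r)^+$ at every buffer. It weakly raises the average failure rate across banks if the density of buffers is nondecreasing on an interval containing the support of $L_F$.

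### 4.2 Beyond a single bank

Suppose each player chooses $a_i\in\{0,1\}^m$, indicating which of $m$ banks to leave, and let $|a_i|$ count her withdrawals. In a *multi-bank game*, her payoff is
$$H\Big(\sum_ja_j,\theta\Big)-H\Big(\sum_{j\ne i}a_j,\theta\Big)-c|a_i|.$$
Here $H(\cdot,\theta)$ is $C^2$ and convex on $[0,N]^m$, with nonnegative cross-partials.

I select a maximizer of the potential $\mathbb E[H(\sum_ja_j,\theta)-c\sum_j|a_j|]$. For $m>1$ this selection is assumed rather than derived from a global game; Ui (2001) gives a robustness rationale for it.

Let $P_F(c)$ be the expected total number of withdrawals. Say that $P_F$ is a *spread* of $P_G$ if $\int_c^\infty P_F\ge\int_c^\infty P_G$ for all $c$, with equality for all sufficiently low $c$.

**Theorem 4.** *Let $\Theta$ and $S$ be finite, with every state and every signal having positive probability. Let $F$ and $G$ have the same marginals, and let distinct signals induce distinct posteriors on $\Theta$. The following are equivalent.*

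1. *In each state, the histogram $\mathbf n=(n_{\{s\}})_{s\in S}$ under $F$ is a mean-preserving spread of the histogram under $G$.*
2. *$P_F$ is a spread of $P_G$ in every multi-bank game.*

*For $N=2$, both are equivalent to $F$ being CAD-higher than $G$ in each state.*

### 4.3 Signals with different marginals

With common values, the right side of (5) depends only on the prior. We can therefore compare structures that differ in precision as well as in similarity.

**Proposition 4.** *Let $F$ and $G$ have finite signal sets $S$ and $S'$, and the same full-support prior on a finite $\Theta$. The following are equivalent.*

1. *Critical costs under $F$ are a mean-preserving spread of those under $G$ in every common-value coordination game.*
2. *For each $K\subseteq S'$ there is a random set $\tilde K\subseteq S$, independent of the state and signals, such that in each state $n_{\tilde K}$ under $F$ is a mean-preserving spread of $n_K$ under $G$.*

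*Both hold if $G$ arises from $F$ by passing each signal independently through the same noisy channel.*

In this setting, more precise information and more similar information move run thresholds in the same way.

## References

Awaya, Y. and V. Krishna (2025). Commonality of information and commonality of beliefs. *Theoretical Economics*.

Basak, D., J. Deb and A. Kuvalekar (2026). Similarity of information in games. arXiv:2603.28190.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. *Econometrica* 61.

Dai, L., D. Luo and M. Yang (2024). Disclosure of bank-specific information and the stability of financial systems. *Review of Financial Studies* 37.

Dutta, B. and D. Ray (1989). A concept of egalitarianism under participation constraints. *Econometrica* 57.

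Frankel, D., S. Morris and A. Pauzner (2003). Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory* 108.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5.

Iachan, F. and P. Nenov (2015). Information quality and crises in regime-change games. *Journal of Economic Theory* 158.

Johnson, J. and D. Myatt (2006). On the simple economics of advertising, marketing, and product design. *American Economic Review* 96.

Leister, C. M., Y. Zenou and J. Zhou (2022). Social connectedness and local contagion. *Review of Economic Studies* 89.

Marshall, A. and F. Proschan (1965). An inequality for convex functions involving majorization. *Journal of Mathematical Analysis and Applications* 12.

Mekonnen, T. and R. Leal Vizcaíno (2022). Bayesian comparative statics. *Theoretical Economics* 17.

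Metz, C. (2002). Private and public information in self-fulfilling currency crises. *Journal of Economics* 76.

Meyer, M. and B. Strulovici (2012). Increasing interdependence of multivariate distributions. *Journal of Economic Theory* 147.

Meyer, M. and B. Strulovici (2015). Beyond correlation: Measuring interdependence through complementarities. Working paper.

Monderer, D. and L. Shapley (1996). Potential games. *Games and Economic Behavior* 14.

Morris, S., D. Oyama and S. Takahashi (2023). Global game selections in binary-action supermodular games. Working paper.

Morris, S. and H. S. Shin (2003). Global games: Theory and applications. In *Advances in Economics and Econometrics*, Cambridge University Press.

Sákovics, J. and J. Steiner (2012). Who matters in coordination problems? *American Economic Review* 102.

Sverchkov, R. and C. Wang (2025). Deposit clustering. Working paper.

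Ui, T. (2001). Robust equilibria of potential games. *Econometrica* 69.

## Appendix: Proofs

### A.1 Proof of Proposition 2

Drop the subscript $F$, and fix a regular conditional law given a player's own signal.

**Step 1: Fixed points bound behavior.** For bounded $t:S\to\mathbb R$, define
$$g_t(s,x)=\mathbb E\Big[v(s_1,\theta)+h\big(\#\{j\ne1: x-\varepsilon\eta_1+\varepsilon\eta_j<t(s_j)\},\theta\big)\ \Big|\ s_1=s\Big]-x,$$
where $\eta$ has its prior law. Ties have probability zero. So $g_t$ is continuous and strictly decreasing in $x$, nondecreasing in $t$, and continuous under pointwise convergence of $t$.

Let $Bt(s)\in[-M,M]$ be its unique zero. It is Borel, since $\{Bt>x\}=\{g_t(\cdot,x)>0\}$. The operator $B$ is monotone and pointwise continuous. Hence $t_n=B^n(M+1)$ decreases to a fixed point $\bar t$, and $B^n(-M-1)$ increases to a fixed point $\underline t$.

Let $\gamma$ be the density of $c$. Conditioning on $x_1=x$ only reweights the law of $\eta_1$, in proportion to $\gamma(x-\varepsilon\eta_1)$. For $|x|\le M+1$, the normalized weights tend uniformly to 1 as $\varepsilon\to0$, and $|c-x|\le\varepsilon$. On this range, the true expected gain against the threshold strategy $t$ therefore differs from $g_t(s,x)$ by at most some $\kappa=\kappa_\varepsilon\to0$, uniformly in $t$, $s$ and $x$.

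Acting is strictly dominated when $x>M+1$. Suppose inductively that surviving strategies never act when $x_j>t_n(s_j)+\kappa$. If $t_{n+1}(s)+\kappa<x\le M+1$, the gain from acting is at most
$$g_{t_n+\kappa}(s,x)+\kappa=g_{t_n}(s,x-\kappa)<0.$$
So surviving strategies never act above $t_+^\varepsilon=\bar t+\kappa$. Symmetrically, they always act below $t_-^\varepsilon=\underline t-\kappa$.

**Step 2: Fixed points satisfy the inequalities in (4).** Let $t=Bt$. Put $\tau_i=t(s_i)-\varepsilon\eta_i$ and $R_i=\#\{j:\tau_j>\tau_i\}$. Almost surely $(R_1,\dots,R_N)$ is a permutation of $(0,\dots,N-1)$. By exchangeability, the equation $g_t(s,t(s))=0$ gives
$$t(s_i)=\mathbb E[v(s_i,\theta)+h(R_i,\theta)\mid s_i].\tag{8}$$
In particular, $|t-\bar v|\le\|h\|$.

Consider a pure profile $a_i=\mathbf 1_{K_i}(s_i)$. The acting players have distinct ranks and $h$ is nondecreasing, so $\sum_ia_ih(R_i,\theta)\ge H(\sum_ia_i,\theta)$. Thus
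$$\sum_i\mathbb E[t\,\mathbf 1_{K_i}]\ \ge\ \mathbb E\Big[H\Big(\sum_ia_i,\theta\Big)+\sum_ia_i\,v(s_i,\theta)\Big],\tag{9}$$
with equality if every $K_i=S$.

Let $\mathcal C$ be the set of bounded $w$ with $\mathbb E[w\mathbf 1_K]\ge\Phi(K)$ for all $K$ and $\mathbb Ew=\Phi(S)$. Taking all $K_i$ equal shows that $t\in\mathcal C$.

**Step 3: Fixed points nearly satisfy the equalities.** For bounded $f$, let $f_{(1)}\ge\dots\ge f_{(N)}$ be the ordered values of $f(s_1),\dots,f(s_N)$. Define
$$I(f)=\mathbb E[f\bar v]+\frac1N\,\mathbb E\sum_{k=0}^{N-1}h(k,\theta)f_{(k+1)}.$$
The functional $I$ is Lipschitz for the $L^1(\pi)$ norm.

Fix $\Lambda\ge\sup|f|$. We have $H(n_{\{f>c\}},\theta)=\sum_kh(k,\theta)\mathbf 1\{f_{(k+1)}>c\}$, and $y=-\Lambda+\int_{-\Lambda}^\Lambda\mathbf 1\{y>c\}\,dc$ for $|y|\le\Lambda$. So for every $w\in\mathcal C$,
$$\mathbb E[fw]-I(f)=\int_{-\Lambda}^{\Lambda}\Big(\mathbb E[w\mathbf 1\{f>c\}]-\Phi(\{f>c\})\Big)\,dc\ \ge\ 0.\tag{10}$$

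For a fixed point $t$, both $t(s_i)$ and $t_{(R_i+1)}$ are within $\varepsilon$ of $\tau_i$. Multiplying (8) by $t(s_i)$ and averaging gives
$$\mathbb Et^2-I(t)=\frac1N\,\mathbb E\sum_ih(R_i,\theta)\big(t(s_i)-t_{(R_i+1)}\big)\le2M\varepsilon.\tag{11}$$

**Step 4: The limit.** Let $t,t'$ be fixed points for noise levels $\varepsilon,\varepsilon'$. By (10), $\mathbb E[tt']$ is at least $I(t)$ and at least $I(t')$. Then (11) gives
$$\mathbb E(t-t')^2\le2M(\varepsilon+\varepsilon').$$
So all fixed points converge in $L^2$ to a single limit $u$ as $\varepsilon\to0$. With Step 1, this proves (a).

The limit satisfies the stated bounds, belongs to $\mathcal C$, and has $\mathbb Eu^2\le I(u)$. With $f=w=u$, the nonnegative integrand in (10) therefore vanishes almost everywhere. It is right-continuous in $c$, and $\Lambda$ can be arbitrarily large, so it vanishes everywhere. This proves (4).

If $u'$ is another bounded solution of (4), then (10) gives $\mathbb Eu^2=I(u)\le\mathbb E[uu']$ and $\mathbb Eu'^2=I(u')\le\mathbb E[uu']$. Hence $u=u'$ almost surely.

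**Step 5: Part (b).** Pass to the limit in (9). Every pure profile has potential at most $\sum_i\mathbb E[(u-c)\mathbf 1_{K_i}]\le N\,\mathbb E(u-c)^+$, and hence so does every mixed profile. By (4), acting on $\{u>c\}$ attains this bound. ∎

### A.2 Proof of Theorem 1

The necessity arguments use the following lemma.

**Lemma 2.** *Let $F$ and $G$ have the same marginals. Let $(v,h)$ be a coordination game with $\pi(\bar v=0)=0$, and put $K=\{\bar v>0\}$. If $\mathbb Eu_F^+\ge\mathbb Eu_G^+$ in the game $(v,\delta h)$ for all small $\delta>0$, then (1) holds for $K$ and $H$.*

*Proof.* Fix either structure. Write $u^\delta$ and $\Phi^\delta$ for the objects of the game $(v,\delta h)$, and let $K_\delta=\{u^\delta>0\}$. Since $|u^\delta-\bar v|\le\delta\|h\|$, we have $\pi(K_\delta\triangle K)\to0$. The set $K$ maximizes $\mathbb E[\bar v\mathbf 1_K]$, so (3) and (6) give
$$\Phi^\delta(K)\le\mathbb E(u^\delta)^+=\Phi^\delta(K_\delta)\le\Phi^\delta(K)+\delta\|h\|\,\pi(K_\delta\triangle K).$$
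Therefore
$$\mathbb E(u_F^\delta)^+-\mathbb E(u_G^\delta)^+=\frac\delta N\big(\mathbb E_FH(n_K,\theta)-\mathbb E_GH(n_K,\theta)\big)+o(\delta).$$
Divide by $\delta$ and let $\delta\to0$. ∎

Throughout the proof of the theorem, $\mathbb Eu_F=\mathbb Eu_G$ by (5).

**Step 1: $1\Rightarrow2$.** The first inequality is (7), which follows from (4), (3) and (1). Equal means give the second.

**Step 2: $2\Rightarrow3$.** With $K=\{u_G>c\}$,
$$\mathbb E(u_F-c)^+\ge\mathbb E[(u_F-c)\mathbf 1_K]\ge\mathbb E[(u_G-c)\mathbf 1_K]=\mathbb E(u_G-c)^+.$$

**Step 3: $3\Leftrightarrow4$.** If $\Gamma$ is the distribution function of $c$, then $\Pr(c<u_F(s_1))=\mathbb E\,\Gamma(u_F)$. A nondecreasing density makes $\Gamma$ convex on $[-M,M]$, so 3 implies 4.

Conversely, fix $z$ and take densities proportional on $[-M,M]$ to $\delta+\min\{1,(c-z)^+/\delta\}$. After a positive affine transformation, their distribution functions converge uniformly on $[-M,M]$ to $(c-z)^+$ as $\delta\to0$. So 4 gives $\mathbb E(u_F-z)^+\ge\mathbb E(u_G-z)^+$.

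**Step 4: $3\Rightarrow1$.** Given $K$ and $H$, apply Lemma 2 with $v=2\cdot\mathbf 1_K-1$.

**Step 5: Unique equilibria.** Clearly 3 implies 5. Assume 5, and fix $K$ and $H$.

Let $f(y)$ be the Lebesgue measure of $\{\xi:(y,\xi)\in K\}$. Set $v(y,\xi)=f(y)-\xi$ and $K'=\{v>0\}$. Given $(\theta,y_1,\dots,y_N)$, both $n_K$ and $n_{K'}$ are sums of independent Bernoulli variables with means $f(y_i)$. So it suffices to prove (1) for $K'$. By Lemma 2, it is enough to show that $(v,\delta h)$ has a unique equilibrium at every $c$ when $\delta$ is small.

Proposition 2(b) gives existence. In any equilibrium, the conditional expectation of $h(A_{-i},\theta)$ given $s_i$ is a function $b_i(y_i)$ of $y_i$ alone. So almost surely, player $i$ acts exactly when $\xi_i<f(y_i)+\delta b_i(y_i)-c$. For two equilibria $a,a'$, let $e=\max_i\Pr(a_i\ne a_i')$. Then
$$e\le\delta\max_i\mathbb E|b_i-b_i'|\le2\delta\|h\|(N-1)\,e.$$
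Thus $e=0$ once $2\delta\|h\|(N-1)<1$, under either structure and at every $c$. ∎

### A.3 Proof of Proposition 3

Partition $(0,1)$ into consecutive intervals of positive lengths $\pi_1,\dots,\pi_d$ on which the quantile functions of $X$ and $Y$ are constant. Call their values $x_1\le\dots\le x_d$ and $y_1\le\dots\le y_d$. Since $Y$ is a spread of $X$,
$$D_k=\sum_{s>k}\pi_s(y_s-x_s)\ge0,\qquad D_0=D_d=0.$$

Take one state, $S=\{1,\dots,d\}$, $v(s)=y_s$, $h(0)=-\beta$ and $h(1)=\beta$. Under $F$, the two signals coincide and have law $\pi$. Under $G$, put mass $D_k/\beta$ on each of $(k,k+1)$ and $(k+1,k)$, and fill the diagonal so that the marginal is $\pi$. This is feasible for large $\beta$. Then $F$ is CAD-higher than $G$. With two players CAD and strong CAD coincide, so $F\succeq G$.

Since $\Phi_F(K)=\sum_{s\in K}\pi_sy_s$, condition (4) gives $u_F=y$. Also
$$\Phi_G(K)=\sum_{s\in K}\pi_sy_s-\sum_{k:\ |K\cap\{k,k+1\}|=1}D_k.$$
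On each maximal block $\{a,\dots,b\}$ of $K$,
$$\sum_{s=a}^b\pi_s(y_s-x_s)=D_{a-1}-D_b\le D_{a-1}+D_b,$$
with equality if $b=d$. Hence $\sum_{s\in K}\pi_sx_s\ge\Phi_G(K)$, with equality on upper sets. So $x$ satisfies (4), and $u_G=x$. ∎

### A.4 Proof of Theorem 2

**Sufficiency.** Fix a monotone common-value game. If $t$ is nondecreasing, the integrand defining $g_t$ is nondecreasing in $(\theta,s_2,\dots,s_N)$. Under $G$, therefore, $g_t(s,x)$ and $Bt(s)$ are nondecreasing in $s$. So $\bar t$ is nondecreasing for every $\varepsilon$. Taking the upper limit along an almost surely convergent subsequence gives a nondecreasing version of $u_G$.

Each $\{u_G>c\}$ is then an upper set, so $F\succeq_cG$ gives (7), and hence statement 2. Steps 2 and 3 of A.2 work game by game, so 2 implies 3, which is equivalent to 4.

**Necessity.** Assume statement 3 for all monotone common-value games. Let $\mu(s)=\mathbb E[\theta\mid s_1=s]$. Fix $k\in\{1,\dots,N-1\}$, a Lipschitz $g\ge0$, and $z$ with $\pi(\mu=z)=0$. Set
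$$v(\theta)=\theta-z,\qquad h(j,\theta)=g(\theta)\mathbf 1\{j\ge k\}.$$
For small $\delta$, the game $(v,\delta h)$ is monotone. Lemma 2 gives, for $K=\{\mu>z\}$,
$$\mathbb E_F[g(\theta)(n_K-k)^+]\ge\mathbb E_G[g(\theta)(n_K-k)^+].\tag{12}$$

Because $\mu$ is strictly increasing, every upper set has the form $\{\mu>z\}$ or $\{\mu\ge z\}$. Either is a monotone limit of sets $\{\mu>z_n\}$ with $\pi(\mu=z_n)=0$. So (12) holds for all upper sets.

A finite signed measure that is nonnegative on nonnegative Lipschitz functions is nonnegative. Hence (12) extends to all bounded $g\ge0$. Finally,
$$H(n,\theta)=n\,h(0,\theta)+\sum_{k=1}^{N-1}\big(h(k,\theta)-h(k-1,\theta)\big)(n-k)^+.\tag{13}$$
At $n=n_K$, the first term has the same expectation under $F$ and $G$. Thus (12) gives (1). ∎

### A.5 Proof of Theorem 3

Here $H(n,\theta)=(n-\ell-r)^+-(-\ell-r)^+$. By (6), the selected set $K_r$ attains
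$$W_F(r)=\max_K\Big\{\mathbb E_F(n_K-\ell-r)^++N\,\mathbb E[(\bar v-c)\mathbf 1_K]\Big\}.$$
Using the set $K_r$ at another buffer $r'$ gives $W_F(r')\ge W_F(r)-Q_F(r)(r'-r)$. So $W_F$ is convex with subgradient $-Q_F$. It follows that $Q_F$ is nonincreasing and $W_F(r)-W_F(r')=\int_r^{r'}Q_F$.

Fix $\Lambda>\sup|\ell|$.

- For $r\ge N+\Lambda$, we have $Q_F(r)=0$ and $W_F(r)=N\,\mathbb E(\bar v-c)^+$.
- For $r\le-\Lambda$, we have $Q_F(r)=1$ and $W_F(r)=N\,\mathbb E(\bar v+1-c)^+-\mathbb E\ell-r$.

Therefore
$$\mathbb E(L_F-r)^+=\int_r^\infty Q_F=W_F(r)-N\,\mathbb E(\bar v-c)^+.$$
Setting $r=-\Lambda$ gives the formula for the mean. If $F\succeq G$, then $W_F\ge W_G$ by (1), so $L_F$ is a spread of $L_G$.

For the converse, fix $K$, $T\subseteq\Theta$ and $k\in\{1,\dots,N-1\}$. Take $c=0$, with $v=2$ on $K$ and $v=-2$ elsewhere. Withdrawing exactly on $K$ is then dominant at every $r$. Let $\ell=k$ on $T$ and $\ell=N$ elsewhere. Then
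$$\mathbb EL_F^+=\mathbb E_F[\mathbf 1_T(\theta)(n_K-k)^+],$$
and likewise for $G$. So the spread gives (12) for $g=\mathbf 1_T$, and hence for all bounded $g\ge0$. Now (13) gives (1). ∎

### A.6 Proof of Theorem 4

Let $V_F(c)$ be the maximal potential. It is convex and piecewise linear, with $V_F'=-P_F$ outside a finite set. For high $c$ nobody withdraws, and for low $c$ everybody leaves every bank. In both ranges $V_F=V_G$. So $P_F$ is a spread of $P_G$ exactly when $V_F\ge V_G$ everywhere.

**Step 1: $1\Rightarrow2$.** All second partials of $H$ are nonnegative, so the potential is supermodular on the finite lattice of pure profiles. Its maximizers under $G$ form a sublattice that is invariant under permutations of the players. The greatest maximizer is therefore symmetric, say $a_i=\sigma(s_i)$.

The aggregate $\sum_ia_i=\sum_sn_{\{s\}}\sigma(s)$ is linear in $\mathbf n$. By convexity of $H$, the same profile has at least as high a potential under $F$.

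**Step 2: $2\Rightarrow1$.** Suppose $\mathbb E_F[\varphi(\mathbf n)\mid\theta^*]<\mathbb E_G[\varphi(\mathbf n)\mid\theta^*]$ for some state $\theta^*$ and convex $\varphi$. After mollifying, we may take $\varphi$ smooth.

Since posteriors are distinct, some $\lambda:\Theta\to\mathbb R$ has distinct conditional means across signals. Label the signals $1,\dots,d$ in increasing order of these means. For $l<d$, choose $z_l$ strictly between the $l$th and the $(l+1)$th mean.

Use two banks, $(l,+)$ and $(l,-)$, for each $l<d$. Let $\sigma^*$ leave bank $(l,+)$ exactly when $s>l$, and bank $(l,-)$ exactly when $s\le l$. Under $\sigma^*$, the aggregate $x$ has the constant coordinate sum $|x|=N(d-1)$. Taking differences of its coordinates recovers the histogram, so $\mathbf n=\Pi x$ for a linear map $\Pi$. Define
$$H(x,\theta)=\mathbf 1\{\theta=\theta^*\}\varphi(\Pi x)+D|x|^2+\Lambda\sum_{l<d}(\lambda(\theta)-z_l)(x_{l,+}-x_{l,-}).$$
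For large $D$, this is convex with nonnegative cross-partials on $[0,N]^m$.

The expectation of the last term depends only on the marginals, and is uniquely maximized when everyone plays $\sigma^*$. For large $\Lambda$, that profile therefore maximizes the potential at $c=0$ under both structures. Only the first term differs in expectation, so $V_F(0)<V_G(0)$. This contradicts 2.

**Step 3: Two players.** Fix a state, write $F(s,s')$ and $G(s,s')$ for the probabilities of $(s_1,s_2)=(s,s')$, and let $e_s$ be the unit vectors. For $s\ne s'$, the convex function $\max\{|n_{\{s\}}-1|,|n_{\{s'\}}-1|\}$ equals 0 at $\mathbf n=e_s+e_{s'}$ and 1 at every other histogram. So 1 implies $F(s,s')\le G(s,s')$, which is CAD.

Conversely, equal marginals give
$$\mathbb E_F\varphi(\mathbf n)-\mathbb E_G\varphi(\mathbf n)=\sum_{s<s'}\big(G(s,s')-F(s,s')\big)\big[\varphi(2e_s)+\varphi(2e_{s'})-2\varphi(e_s+e_{s'})\big].$$
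This is nonnegative under CAD for every convex $\varphi$. ∎

### A.7 Proof of Proposition 4

Absorb $v(\theta)$ into $h$. By (5), the mean critical costs agree. By (6), and because $c$ can also be absorbed into $h$, statement 1 is equivalent to
$$\max_{\tilde K\subseteq S}\mathbb E_FH(n_{\tilde K},\theta)\ \ge\ \mathbb E_GH(n_K,\theta)\quad\text{for all }K\subseteq S'\text{ and all }h\text{ nondecreasing in }k.\tag{14}$$
Statement 2 clearly implies (14).

For the converse, argue as in Blackwell (1953). Fix $K$. The difference $\mathbb E_FH(n_{\tilde K},\theta)-\mathbb E_GH(n_K,\theta)$ is affine in the lottery over $\tilde K$ and linear in $h$. Apply the minimax theorem, with $h$ ranging over the compact convex set of functions nondecreasing in $k$ with $\|h\|\le1$. By (14), a single lottery makes the difference nonnegative for all of them. Taking $h$ supported on one state gives 2.

Finally, suppose $G$ is an independent garbling of $F$. Acting on $K$ under $G$ can be replicated by a mixed profile under $F$. Proposition 2(b) then gives (14). ∎
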